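# Beyond sub-additivity: residual service curves of (min,plus) servers in Network Calculus

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Network Calculus, the per-flow analysis of a server under blind multiplexing classically needs a strict service curve. Bouillard recently showed that a (min,plus) service curve $\beta$ suffices if it is sub-additive: against cross traffic with arrival curve $\alpha$, the flow of interest is guaranteed $(\beta-\alpha)_+$.

We remove the sub-additivity hypothesis. For all $\beta$ and $\alpha$, we give an explicit non-negative residual service curve, equal to $(\beta-\alpha)_+$ in the sub-additive case. It yields the largest non-decreasing residual service curve, and the exact worst-case delay, in two cases: $\alpha$ is a token bucket and $\beta$ is arbitrary, or $\alpha$ is concave and $\beta$ is finite and convex. As a consequence, Bouillard's formula holds for all $\alpha$ only if $\beta$ is sub-additive. Outside these two cases, a largest curve need not exist.

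We then extend the pay-multiplexing-only-once formula to tandems of arbitrary (min,plus) servers. Finally, for a rate-latency server with token-bucket flows, where a flow can be starved, we compute the exact worst-case delay under a rate-latency minimal arrival curve. This improves the bound of Hamscher et al.

## 1 Introduction

Network Calculus [1, 2, 3] computes deterministic delay and backlog bounds from two kinds of constraints: arrival curves on the flows and service curves on the servers. When several flows share a server, a central step is to turn the guarantee given to the aggregate into a *residual* guarantee for one flow.

**The problem with (min,plus) service curves.** This step is classical for strict service curves. But concatenation and feedback control produce only (min,plus) service curves, under which a low-priority flow may never be served. Two remedies have been proposed recently. Hamscher, Constantin and Schmitt [4] accept residual curves with negative values and impose a minimal arrival curve. Bouillard [5] keeps non-negative curves and assumes that the service curve is sub-additive. This leaves open what can be guaranteed for other shapes (for instance, any non-linear convex curve) and whether these results are optimal.

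**Contributions:** We show that the sub-additive closure $\beta^*$ matters only for the durations at which it lies below the arrival curve of the cross traffic. The remaining time is served according to $\beta$ itself. More precisely:

- We give a non-negative residual service curve for every service curve $\beta$ and every cross-traffic arrival curve $\alpha$ (Theorem 2). It contains the main theorem of [5].
- We prove that it is optimal among non-decreasing curves, and gives exact delays, when $\alpha$ is a token bucket, or when $\alpha$ is concave and $\beta$ is finite and convex (Theorem 3). We deduce the converse of the theorem of [5], and a threshold on the cross-traffic rate for starvation. Outside these cases an optimal curve may not exist, and we give an exact but iterative description of the guarantee (Section 5).
- We extend the tandem analysis of [5] to arbitrary (min,plus) servers, given arrival curves of the cross traffic at each server (Section 6).
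- For a rate-latency server with token-bucket cross traffic, we determine the least possible departures of any arrival process. We deduce the exact value of the delay bounded in [4] (Section 7).

## 2 Network Calculus framework

### 2.1 Curves and processes

Let $\mathcal F$ be the set of non-decreasing, left-continuous functions $f:\mathbb R_+\to\mathbb R_+\cup\{+\infty\}$ with $f(0)=0$. Service curves of servers belong to $\mathcal F$. Cumulative processes and arrival curves are finite elements of $\mathcal F$. A process $A$ is *$\alpha$-constrained* if $A(t)-A(s)\le\alpha(t-s)$ for all $s\le t$.

We write $\lambda_R(t)=Rt$ and $\beta_{R,T}(t)=R(t-T)_+$. The token bucket $\gamma_{r,b}$ is $0$ at $0$ and $b+rt$ for $t>0$. The convolution and the sub-additive closure are
$$f*g(t)=\inf_{0\le s\le t}f(s)+g(t-s),\qquad f^*(t)=\inf\Big\{\sum_{i=1}^n f(u_i)\ \Big|\ n\ge1,\ u_i\ge0,\ \sum_{i=1}^n u_i=t\Big\}.$$
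Elements of $\mathcal F$ are lower semi-continuous. Hence, for $f,g\in\mathcal F$, the infimum in $f*g$ is attained and $f*g\in\mathcal F$.

### 2.2 Residual service and delay

A server is crossed by flow 1, the flow of interest, and by flow 2, the aggregate of all other flows. A *trajectory* for $(\alpha,\beta)$ consists of arrival processes $A_1,A_2$ and departure processes $D_1,D_2$ such that
$$D_i\le A_i,\qquad A_2\text{ is $\alpha$-constrained},\qquad D\ge A*\beta,$$
where $A=A_1+A_2$ and $D=D_1+D_2$. Nothing is assumed on the scheduling between the flows.

A *residual service curve* is a function $\eta:\mathbb R_+\to[0,+\infty]$ such that $D_1\ge A_1*\eta$ for every trajectory. In particular, it may not depend on flow 1.

The delay of flow 1 at time $t$ is $\inf\{d\ge0\mid D_1(t+d)\ge A_1(t)\}$. If $\eta$ is a non-decreasing residual service curve and $A_1$ is $\alpha_1$-constrained, this delay is at most [2, 3]
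$$h(\alpha_1,\eta)=\sup_{w\ge0}\ \inf\{d\ge0\mid \eta(w+d)\ge\alpha_1(w)\}.$$
The *worst-case delay* is the supremum of the delay over all times and all trajectories that satisfy the constraints placed on flow 1.

## 3 Earlier solutions for per-flow guarantees

**Strengthening the service model.** If $\beta$ is a strict service curve, then $(\beta-\alpha)_+$ is guaranteed to flow 1 [2, 3]. Notions lying between (min,plus) and strict service have been proposed and compared in [6, 7, 8]. They require more from the server than $D\ge A*\beta$.

**Accepting negative values.** The inequality $D_1\ge A_1*(\beta-\alpha)$ always holds, and [4] derives delay bounds from it when flow 1 has a minimal arrival curve. Take $\beta=\beta_{R,T}$ and $\alpha=\gamma_{r,b}$. If flow 1 has arrival curve $\gamma_{r_1,b_1}$ and minimal arrival curve $\beta_{r',\theta}$, the bound is (see also [5, Eq. (1)])
$$\max\Big(T+\frac{b+rT+b_1}{R-r},\ \ T+\theta+\frac{b+rT}{r'}\Big).\tag{1}$$
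This approach has since been applied to feedback structures [9] (see [5] for objections) and to stochastic servers [10].

**Restricting the shape of the curve.** The work closest to ours is the following.

**Theorem 1** (Bouillard [5, Theorem 4]). *If $\beta\in\mathcal F$ is sub-additive, then $(\beta-\alpha)_+$ is a residual service curve.*

Since $\beta\ge\beta^*$, one can always fall back on $(\beta^*-\alpha)_+$. But the long-term rate of $\beta^*$ is $\inf_u\beta(u)/u$, which can be much smaller than that of $\beta$. The next section avoids this loss.

## 4 Arbitrary (min,plus) service curves

**Definition 1.** Given $\alpha$ and $\beta$, let
$$S=\{0\}\cup\{u>0\mid\beta^*(u)<\alpha(u)\},\qquad \hat\beta(t)=\inf_{u\in S,\ u\le t}\ \beta(t-u)+\beta^*(u).$$
We set $\xi=(\hat\beta-\alpha)_+$ and $\xi^\downarrow(t)=\inf_{u\ge t}\xi(u)$.

Immediately from the definition, $\beta^*\le\hat\beta\le\beta$. If $\tau=\sup S$ is finite, we also have
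$$\hat\beta(t)\ge\beta((t-\tau)_+).\tag{2}$$

The next lemma provides a substitute for the start of a backlogged period. In [5, Lemma 5], a minimizer of the convolution is taken twice in succession, and sub-additivity shows that the second step is useless. We continue this iteration, and use the cross traffic to control where it stops.

**Lemma 1.** *For every trajectory, every $t\ge0$ and every $\varepsilon>0$, there exists $s\le t$ such that*
$$D(t)\ge A(s)+\hat\beta(t-s)\qquad\text{and}\qquad D_1(t)\ge A_1(s)-\varepsilon.$$

*Proof.* Set $y=D_1(t)$ and $v_0=t$. For $k\ge0$, let $v_{k+1}\in[0,v_k]$ attain the infimum in $A*\beta(v_k)$, so that
$$D(v_k)\ge A(v_{k+1})+\beta(v_k-v_{k+1}).\tag{3}$$
Chaining these inequalities with $A\ge D$ gives, for all $k\ge0$,
$$D(t)\ge A(v_{k+1})+\beta(v_k-v_{k+1})+\beta^*(t-v_k)\ge A(v_{k+1})+\beta^*(t-v_{k+1}).\tag{4}$$

If $A_1(v_{k+1})>y+\varepsilon$, then (3) and $D_1(v_k)\le y$ yield
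$$A_2(v_k)\ge D_2(v_k)\ge A(v_{k+1})-y>A_2(v_{k+1})+\varepsilon.$$
As $A_2\ge0$, this cannot hold for all $k$. Let $k$ be the smallest index with $A_1(v_{k+1})\le y+\varepsilon$, and set $s=v_{k+1}$. The second claim holds.

We now check that $t-v_k\in S$. This is clear if $k=0$. Otherwise $A_1(v_k)>y$, and (4) at index $k-1$ gives
$$\alpha(t-v_k)\ge A_2(t)-A_2(v_k)\ge D(t)-y-A_2(v_k)\ge A_1(v_k)-y+\beta^*(t-v_k)>\beta^*(t-v_k).$$
The first inequality of (4) then proves the first claim. ∎

**Theorem 2.** *For every service curve $\beta\in\mathcal F$ and every arrival curve $\alpha$, the functions $\xi=(\hat\beta-\alpha)_+$ and $\xi^\downarrow$ are residual service curves.*

*Proof.* Take $s$ as in Lemma 1. Since $D_2(t)\le A_2(t)\le A_2(s)+\alpha(t-s)$, we have
$$D_1(t)\ge A_1(s)+\hat\beta(t-s)-\alpha(t-s).$$
Together with $D_1(t)\ge A_1(s)-\varepsilon$, this gives $D_1(t)+\varepsilon\ge A_1(s)+\xi(t-s)\ge A_1*\xi(t)$. Let $\varepsilon\to0$. Finally, $\xi^\downarrow\le\xi$. ∎

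If $\beta$ is sub-additive, then $\hat\beta=\beta$ and we recover Theorem 1.

**Example 1.** Let $\beta$ be finite and convex, with slope $\rho$ at $0$, and let $\alpha$ be concave. Then $\beta^*=\lambda_\rho$, the set $S$ is an interval, and $u\mapsto\beta(t-u)+\rho u$ is non-increasing. If $\tau=\sup S$ is finite, then $\xi=0$ on $[0,\tau)$ and
$$\xi(t)=\big(\beta(t-\tau)+\rho\tau-\alpha(t)\big)_+\qquad(t\ge\tau).$$
For $\alpha=\gamma_{r,b}$ with $r<\rho$, we get $\tau=b/(\rho-r)$ and $\xi(t)=(\beta-\lambda_r)((t-\tau)_+)$.

For instance, in Mb and seconds, take $\beta=\max(\lambda_{10},\beta_{100,\,0.1})$, $\alpha=\gamma_{5,1}$ and $\alpha_1=\gamma_{20,1}$. Theorem 1 applied to $\beta^*$ leaves a rate of $5$ to flow 1, and gives no finite delay bound. Theorem 2 leaves a long-term rate of $95$ and gives the bound $0.2+11/95\approx0.316$. The next section shows that this value is exact.

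## 5 Optimality of the residual service curve

### 5.1 Worst-case trajectories

We first eliminate the departure processes from the problem.

**Lemma 2.** *Fix $A_1$, an $\alpha$-constrained $A_2$, and $t,y\ge0$. There is a trajectory with these arrivals and $D_1(t)\le y$ if and only if*
$$(A_1+A_2)*\beta(v)\le A_2(v)+y\qquad\text{for all }v\le t.\tag{5}$$

*Proof.* If $D_1(t)\le y$, then $A*\beta(v)\le D(v)\le A_2(v)+y$ for $v\le t$.

Conversely, set $D_2=A_2$ and $D_1(v)=\sup_{w\le v}\big(A*\beta(w)-A_2(w)\big)$. Then $D_1\in\mathcal F$, and $D_1\le A_1$ because $A*\beta\le A$. Moreover $D\ge A*\beta$, and (5) gives $D_1(t)\le y$. ∎

The server built here is causal and gives priority to flow 2. Note also that (5) is preserved when $A_1$ is decreased, and that it holds at every $v$ with $A_1(v)\le y$.

**Definition 2.** Flow 1 *can be held at $c$ for a duration $d$* if there exist $t_0\ge0$, $\varepsilon>0$ and an $\alpha$-constrained $A_2$ such that (5) holds with $y=c$, $t=t_0+d$ and $A_1(v)=(c+\varepsilon)\mathbf 1_{\{v>t_0\}}$.

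**Lemma 3.** *Suppose that $\lambda_r\le\alpha$ and $\beta(T)<rT$ for some $r,T>0$. Then flow 1 can be held at any $c\ge0$ for any duration, with arrival processes that do not depend on the duration.*

*Proof.* Take $A_2=\lambda_r$, $t_0=T$ and $\varepsilon=rT-\beta(T)$. For $v>t_0$,
$$A*\beta(v)\le A(v-T)+\beta(T)\le c+\varepsilon+r(v-T)+\beta(T)=A_2(v)+c.\qquad∎$$

**Lemma 4.** *Let $\alpha=\gamma_{r,b}$ and $\beta\in\mathcal F$. If $d>0$ and $c>\xi(d)$, then flow 1 can be held at $c$ for a duration $d$.*

*Proof.* Let $f=\beta-\lambda_r$. By Lemma 3, we may assume $f\ge0$. Since $\hat\beta(d)<b+rd+c$, Definition 1 provides a decomposition $d=u_0+u_1+\dots+u_n$, with $n\ge0$, such that
$$\sum_{i=0}^nf(u_i)<b+c\qquad\text{and, if $n\ge1$,}\qquad\sum_{i=1}^nf(u_i)<b.$$
Here $u_1+\dots+u_n$ is a nearly optimal splitting of an element $u\in S$, and $n=0$ if $u=0$.

Set $x_0=(f(u_0)-c)_+$ and $x_i=x_{i-1}+f(u_i)+\varepsilon$. The two inequalities above show that $0\le x_0\le\dots\le x_n\le b$ for $\varepsilon>0$ small enough.

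Let $t_0=p_{-1}=d$ and $p_i=p_{i-1}+u_i$, so that $p_n=t_0+d$. Define $X$ to be $0$ on $[0,t_0]$, $x_i$ on $(p_{i-1},p_i]$, and $x_n$ after $p_n$. Then $A_2=\lambda_r+X$ is a $\gamma_{r,b}$-constrained process.

For $v\in(p_{i-1},p_i]$, the time $s=v-u_i$ lies in $[0,p_{i-1}]$, and
$$A*\beta(v)-rv\le A_1(s)+X(s)+f(u_i).$$
If $i=0$, the right-hand side equals $f(u_0)\le c+x_0$. If $i\ge1$, it is at most $c+\varepsilon+x_{i-1}+f(u_i)=c+x_i$. In both cases $A*\beta(v)\le A_2(v)+c$. ∎

**Lemma 5.** *The conclusion of Lemma 4 also holds when $\alpha$ is concave and $\beta$ is finite and convex.*

*Proof.* Here $\beta$ is continuous and $\beta^*=\lambda_\rho$, with $\rho=\lim_{u\to0}\beta(u)/u$. We take $t_0=0$. The process $A_2$ will be linear from $(0,0)$ to a point $(L,a)$, have a slope $\rho'>\rho$ on $[L,d]$, and be constant after $d$. We first choose these parameters so that $A_2$ is $\alpha$-constrained and $\beta(L)<a+c$.

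- If $d\in S$, take $L=a=0$ and $\rho'=\alpha(d)/d$. The arrival constraint follows from the concavity of $\alpha$.
- If $d\notin S$, then $\alpha(d)\le\rho d$. Pick $u\in S$ with $u<d$ and $\beta(d-u)+\rho u<\alpha(d)+c$. Take $\rho'>\rho$ close enough to $\rho$ that $\rho'u\le\alpha(u)$ and $\beta(d-u)+\rho'u<\alpha(d)+c$. Set $L=d-u$ and $a=\alpha(d)-\rho'u$. Then $0\le a\le\rho L$, so $A_2$ is convex on $[0,d]$. Its largest increment over a length $w\le d$ is therefore $A_2(d)-A_2(d-w)$. As a function of $w$, this is the linear interpolation of $(0,0)$, $(u,\rho'u)$ and $(d,\alpha(d))$, which lies below the concave function $\alpha$.

Now choose $\kappa>0$ so small that $\beta(L+\kappa)\le a+c$ and $\varepsilon:=\rho'\kappa-\beta(\kappa)>0$. We have $\beta(v)\le A_2(v)+c$ on $[0,L]$ by convexity, and on $[L,L+\kappa]$ by monotonicity. Since $A*\beta\le\beta$, condition (5) holds at these times. For $L+\kappa<v\le d$,
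$$A*\beta(v)\le A(v-\kappa)+\beta(\kappa)\le c+\varepsilon+A_2(v)-\rho'\kappa+\beta(\kappa)=A_2(v)+c.\qquad∎$$

### 5.2 The largest residual service curve

**Theorem 3.** *Assume that $\alpha$ is a token bucket and $\beta\in\mathcal F$ is arbitrary, or that $\alpha$ is concave and $\beta$ is finite and convex. Then:*

1. *$\xi^\downarrow$ is the largest non-decreasing residual service curve;*
2. *if flow 1 is constrained by a sub-additive arrival curve $\alpha_1$, its worst-case delay is exactly $h(\alpha_1,\xi^\downarrow)$, whether finite or not.*

*Proof.* 1. Let $\eta$ be a non-decreasing residual service curve. Necessarily $\eta(0)=0$. Let $d>0$ and $c>\xi(d)$. Lemma 4 or 5, followed by Lemma 2, gives a trajectory with
$$c\ge D_1(t_0+d)\ge A_1*\eta(t_0+d)\ge\min(c+\varepsilon,\eta(d)).$$
Hence $\eta(d)\le c$. So $\eta\le\xi$, and $\eta\le\xi^\downarrow$ by monotonicity.

2. The upper bound follows from Theorem 2. Let $0\le\delta<h(\alpha_1,\xi^\downarrow)$. There is $w>0$ with $\xi^\downarrow(w+\delta)<\alpha_1(w)$. Hence there are $d\ge w+\delta$ and $c$ with $\xi(d)<c<\alpha_1(w)$. Hold flow 1 at $c$ for a duration $d$, and replace $A_1$ by the smaller process
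$$A_1'(v)=\min\big(c+\varepsilon,\ \alpha_1((v-t_0)_+)\big).$$
This process is $\alpha_1$-constrained because $\alpha_1$ is sub-additive, and (5) still holds. We obtain $D_1(t_0+w+\delta)\le c<A_1'(t_0+w)$, so the delay is at least $\delta$. ∎

A first consequence is the converse of Theorem 1.

**Corollary 1.** *The function $(\beta-\alpha)_+$ is a residual service curve for every arrival curve $\alpha$ if and only if $\beta$ is sub-additive.*

*Proof.* Sufficiency is Theorem 1. If $\beta$ is not sub-additive, choose $s,t,b$ with $\beta(s)+\beta(t)<b<\beta(s+t)$, and let $\alpha=\gamma_{0,b}$. Then $s+t\in S$, so $\xi(s+t)=0$. But $(\beta-\alpha)_+$ is non-decreasing and positive at $s+t$. By Theorem 3, it is not a residual service curve. ∎

The second consequence needs neither concavity nor convexity.

**Corollary 2.** *Let $\alpha$ be sub-additive, with rate $r=\inf_{u>0}\alpha(u)/u=\lim_{u\to\infty}\alpha(u)/u$. Let $\rho=\inf_{u>0}\beta(u)/u$.*

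1. *If $r>\rho$, there is a trajectory with $A_1\ne0$ and $D_1=0$.*
2. *If $r<\rho$ and $\beta(t)/t\to R<\infty$, then $\xi^\downarrow(t)/t\to R-r$. No non-decreasing residual service curve has a larger long-term rate.*

*Proof.* 1. Apply Lemma 3 with $c=0$, and the construction of Lemma 2.

2. Since $\beta^*\ge\lambda_\rho$, the set $S$ is bounded. The limit then follows from (2) and $\hat\beta\le\beta$. A residual service curve for $(\alpha,\beta)$ is also one for $(\lambda_r,\beta)$, because $\lambda_r\le\alpha$. If it is non-decreasing, Theorem 3 with $\gamma_{r,0}=\lambda_r$ bounds it by $(\beta-\lambda_r)_+$. ∎

Thus only the cross traffic needs a rate below $\rho$. The flow of interest then has a finite delay at any rate below $R-r$.

### 5.3 Cases with no largest curve

The hypotheses of Theorem 3 cannot simply be dropped, even when both curves are concave.

**Example 2.** Let $\alpha(t)=\min(t,2)$, and $\beta(t)=1+t/2$ for $t>0$. We show that there is no largest non-decreasing residual service curve.

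*First, $\eta_c(u)=c\,\mathbf 1_{\{u>4c\}}$ is a residual service curve for $0<c\le1/4$.* Suppose that $y=D_1(t)<A_1*\eta_c(t)$. Then $y<c$, the time $t'=t-4c$ is positive, and $A_1(t')>y$.

By (5), the infima in $A*\beta(t)$ and $A*\beta(t')$ are attained at some $s<t$ and $s'<t'$, and
$$A_2(t)-A_2(s)>1-c+\frac{t-s}2,\qquad A_2(t')-A_2(s')>1-c+\frac{t'-s'}2.$$
The arrival constraint forces both $t-s$ and $t'-s'$ into $(2-2c,\,2+2c)$. Hence $s'<s<t'$. The two left-hand sides add up to
$$[A_2(t)-A_2(s')]+[A_2(t')-A_2(s)]\le2+t'-s.$$
Using $t=t'+4c$, the right-hand sides add up to $2+t'-(s+s')/2$. So $s<s'$, a contradiction.

*Second, $\eta=\max(\eta_{1/16},\eta_{1/4})$ is not a residual service curve.* Take $A_2=\alpha$, and let $A_1$ equal $3/16$ on $(0,13/8]$ and $1/4$ afterwards. Condition (5) holds for $y=3/16$ and $t=2$, because $\beta(v)\le v+3/16$ for $v\ge13/8$. So some trajectory has $D_1(2)\le3/16$, whereas $A_1*\eta(2)=1/4$.

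Although no single curve describes the guarantee in such cases, it can be characterized by the usual fixed-point iteration. The test below may need infinitely many steps.

**Proposition 1.** *Let $\alpha$ be sub-additive, and fix $A_1$ and $t,y\ge0$. Define $F_0=0$ and*
$$G_n=\max\big(F_n,\ (A_1+F_n)*\beta-y\big),\qquad F_{n+1}(v)=\sup_{u\ge0}\ G_n(\min(v+u,t))-\alpha(u).$$
*There is a trajectory with arrivals $A_1$ and $D_1(t)\le y$ if and only if $F_n(0)=0$ for all $n$.*

*Proof.* If an $\alpha$-constrained $A_2$ satisfies (5), then $F_n\le A_2$ by induction, so $F_n(0)=0$.

Conversely, suppose that $F_n(0)=0$ for all $n$. The $F_n$ form a non-decreasing sequence in $\mathcal F$, and the sub-additivity of $\alpha$ gives $F_n(v+w)\le F_n(v)+\alpha(w)$. So $A_2=\sup_nF_n$ is an $\alpha$-constrained process.

Fix $v\le t$, and let $s_n$ attain $(A_1+F_n)*\beta(v)$. For $m\le n$,
$$A_1(s_n)+F_m(s_n)+\beta(v-s_n)\le F_{n+1}(v)+y\le A_2(v)+y.$$
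By lower semi-continuity, a limit point $s$ of $(s_n)$ satisfies $A_1(s)+F_m(s)+\beta(v-s)\le A_2(v)+y$ for every $m$. Letting $m\to\infty$ gives (5). ∎

## 6 Use-case 1: Tandem networks

Consider $n$ servers in tandem, with arbitrary (min,plus) service curves $\beta_j\in\mathcal F$. Flow 1 crosses all of them. Flow $i\ge2$ crosses servers $f_i,\dots,\ell_i$ and is $\alpha_i$-constrained at its entrance. The processes of flow $i$ at server $j$ are $A_i^{(j)}$ and $D_i^{(j)}=A_i^{(j+1)}$.

Let $\sigma_j$ be an arrival curve for the aggregate cross traffic at server $j$, and let $\hat\beta_j$ be given by Definition 1 for $(\sigma_j,\beta_j)$. With Lemma 1 in hand, the pay-multiplexing-only-once argument of [11, 12], in the form used in [5], goes through.

**Theorem 4.** *The tandem offers flow 1 the service curve*
$$\beta_{e2e}(t)=\Big(\inf_{u_j\ge0,\ \sum_j u_j=t}\ \sum_{j=1}^n\hat\beta_j(u_j)-\sum_{i\ge2}\alpha_i\Big(\sum_{j=f_i}^{\ell_i}u_j\Big)\Big)_+.$$

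*Proof.* Fix $t_n$ and $\varepsilon>0$. For $j=n,\dots,1$, let $t_{j-1}$ be the time given by Lemma 1 for server $j$ at time $t_j$, and set $u_j=t_j-t_{j-1}$. Summing the first inequality of the lemma over $j$, the intermediate processes cancel:
$$\sum_i\big[D_i^{(\ell_i)}(t_{\ell_i})-A_i^{(f_i)}(t_{f_i-1})\big]\ge\sum_{j=1}^n\hat\beta_j(u_j),$$
where $f_1=1$ and $\ell_1=n$. For $i\ge2$, the bracket is at most $\alpha_i(t_{\ell_i}-t_{f_i-1})$, because $D_i^{(\ell_i)}\le A_i^{(f_i)}$.

Chaining the second inequality of the lemma gives $D_1^{(n)}(t_n)\ge A_1^{(1)}(t_0)-n\varepsilon$. Therefore
$$D_1^{(n)}(t_n)+n\varepsilon\ge A_1^{(1)}(t_0)+\beta_{e2e}(t_n-t_0),$$
and we let $\varepsilon\to0$. ∎

When all flows have arrival curves, the $\sigma_j$ can be computed from left to right. Indeed, crossing a server whose total backlog is at most $B$ adds at most $B$ to the arrival curve of each flow. We do not claim that Theorem 4 is optimal.

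## 7 Use-case 2: Latency and minimal arrival curves

Let $\beta=\beta_{R,T}$ and $\alpha=\gamma_{r,b}$, with $T>0$ and $\mu=R-r>0$. If $r>0$, Corollary 2 shows that flow 1 can be starved. This is the situation that motivates [4]: flow 1 is served only because it keeps sending data. We now quantify this effect exactly.

### 7.1 The least departure process

Fix $A_1$ and $y\ge0$, and define
$$E=A_1*\lambda_\mu-y-rT,\qquad e=E_+,\qquad\Sigma(v)=\sum_{k\ge1}e(v-kT),\qquad Q=\Sigma*\lambda_\mu,$$
with $e=0$ at negative times. The function $E$ is non-decreasing and $\mu$-Lipschitz, and $E(0)\le0$. The functions $\Sigma$ and $Q$ are continuous and non-decreasing, and vanish on $[0,T]$.

For a function $q\ge0$, set $\Phi q(v)=0$ if $v<T$, and
$$\Phi q(v)=\big((q+A_1-y-rT)*\lambda_\mu\,(v-T)\big)_+\qquad\text{if }v\ge T.$$
For non-decreasing $A$ and $v\ge T$, we have $A*\beta(v)=A*\lambda_R(v-T)$. Hence, when $A_2=\lambda_r+q$ is non-decreasing with $q\ge0$ and $q(0)=0$,
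$$\text{(5) holds}\iff q\ge\Phi q\ \text{ on }[0,t].\tag{6}$$

**Lemma 6.** $\Phi Q=Q$.

*Proof.* If $g_2$ is non-decreasing, then $(g_1+g_2)*\lambda_\mu=(g_1*\lambda_\mu+g_2)*\lambda_\mu$. Indeed, the right-hand side at $w$ is the infimum of $g_1(s')+g_2(s)+\mu(w-s')$ over $s'\le s\le w$, and one may take $s=s'$. Applying this twice,
$$(Q+A_1-y-rT)*\lambda_\mu=(Q+E)*\lambda_\mu,\qquad(Q+e)*\lambda_\mu=(\Sigma+e)*\lambda_\mu.$$
Since $(\Sigma+e)(s)=\Sigma(s+T)$ and $\Sigma=0$ on $[0,T]$, we have $(\Sigma+e)*\lambda_\mu(v-T)=Q(v)$ for $v\ge T$.

It remains to prove that $((Q+E)*\lambda_\mu(w))_+=(Q+e)*\lambda_\mu(w)$ for all $w\ge0$. If $E(w)\le0$, then $Q(w)=0$ and both sides vanish. Otherwise, let $s_0<w$ be the last zero of $E$. On $[0,s_0]$ we have $Q=e=0$ and $E(s)+\mu(s_0-s)\ge0$. So both infima can be restricted to $[s_0,w]$, where $E=e\ge0$. ∎

**Theorem 5.** *For $\beta=\beta_{R,T}$ and $\alpha=\gamma_{r,b}$ as above, there is a trajectory with arrivals $A_1$ and $D_1(t)\le y$ if and only if $Q(t)\le b$.*

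*Proof.* If $Q(t)\le b$, take $A_2=\lambda_r+\min(Q,b)$. This process is $\gamma_{r,b}$-constrained, and it satisfies (5) by (6) and Lemma 6.

Conversely, let an $\alpha$-constrained $A_2$ satisfy (5). Consider the number of tokens missing from its bucket,
$$q(v)=\sup_{s\le v}\big(A_2(v)-A_2(s)-r(v-s)\big)\in[0,b].$$
Every increment of $\lambda_r+q$ is at least the corresponding increment of $A_2$. Condition (5) only asks for increments of $A_2$ to be large, so $\lambda_r+q$ satisfies it too. Thus $q\ge\Phi q$ on $[0,t]$.

The operator $\Phi$ is monotone, and $\Phi q(v)$ depends only on the values of $q$ on $[0,v-T]$. Starting from $q\ge0=Q$ on $[0,T]$, induction on intervals of length $T$ gives $q\ge Q$ on $[0,t]$. Hence $Q(t)\le b$. ∎

### 7.2 The exact worst-case delay

Assume now that $b>0$, and that for all $s\le t$,
$$r'(t-s-\theta)_+\le A_1(t)-A_1(s)\le b_1+r_1(t-s),$$
where $b_1>0$, $\theta\ge0$ and $0<r'\le r_1\le\mu$. Define
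$$e_0(s)=\big(\min(\mu s-b_1,\ r'(s-\theta))-rT\big)_+,\qquad Q_0=\Big(\sum_{k\ge1}e_0(\cdot-kT)\Big)*\lambda_\mu.$$
The function $Q_0$ is continuous. It is zero up to some time, and then grows at rate at least $r'$.

**Corollary 3.** *Under these hypotheses, the worst-case delay of flow 1 is the unique $d^*$ such that $Q_0(d^*)=b$. If moreover $(b_1+rT)/\mu\le\theta+rT/r'$, then*
$$d^*=\theta+\frac{rT}{r'}+z,\qquad\text{where}\quad\int_0^z\min\big(\mu,\ r'\lfloor x/T\rfloor\big)\,dx=b.\tag{7}$$

*Proof.* Suppose that $y=D_1(t_0+d)<A_1(t_0)$. For $s\ge0$, split the infimum in $A_1*\lambda_\mu(t_0+s)$ at $t_0$. Use the upper constraint on $A_1$ before $t_0$, and the lower one after. As $r'\le r_1\le\mu$, we get
$$A_1*\lambda_\mu(t_0+s)-y\ge\min(\mu s-b_1,\ r'(s-\theta)).$$
So $e(t_0+s)\ge e_0(s)$ for all real $s$, and $Q(t_0+d)\ge Q_0(d)$. Theorem 5 gives $Q_0(d)\le b$, that is, $d\le d^*$.

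Conversely, let $0<d<d^*$. Take $A_1(v)=b_1+r'(v-\theta)_+$ for $v>0$, which meets both constraints, and $y=b_1-\varepsilon$. From $A_1*\lambda_\mu\le\min(\lambda_\mu,A_1)$ we get $e\le e_0+\varepsilon$. Hence $Q(d)\le Q_0(d)+\varepsilon d/T\le b$ for $\varepsilon$ small enough. By Theorem 5, some trajectory has $D_1(d)<b_1$. Its delay at any time $t_0\in(0,d)$ is at least $d-t_0$. So the worst-case delay is at least $d^*$.

Under the additional condition, $e_0(s)=r'(s-s_1)_+$ with $s_1=\theta+rT/r'$. The sum defining $Q_0$ is then convex, with slope $r'\lfloor x/T\rfloor$ at $s_1+x$ for $x\ge0$. Convolving it with $\lambda_\mu$ caps this slope at $\mu$, which gives (7). ∎

**Comparison with negative service curves.** The second term of (1) is (7) with $z$ replaced by $T+b/r'$. The latter is strictly larger than $z$ as soon as $b>r'T$ and $\mu>r'$. As $r'\to0$, we have $z\sim\sqrt{2bT/r'}$. The burst of the cross traffic therefore costs a delay of order $1/\sqrt{r'}$ rather than $1/r'$. The reason is that flow 2 must spend new tokens in each period of length $T$ to keep flow 1 waiting, whereas the curve $\beta-\alpha$ accounts for one period only.

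**Example 3.** Take a single server with parameter values used in [5]: $R=20$ Mb/s, $T=\theta=50$ ms, $r=r_1=5$ Mb/s, $b=b_1=1$ Mb and $r'=0.5$ Mb/s. The bound (1) is $2.6$ s. Formula (7) gives $z=0.45+0.1/4.5$ s, and the exact worst-case delay is about $1.02$ s.

## 8 Conclusion

Every (min,plus) server offers the residual service curve $(\hat\beta-\alpha)_+$. For token-bucket cross traffic, and for concave cross traffic at a finite convex server, no non-decreasing curve does better and the resulting delay is exact. Sub-additivity is precisely the condition under which the classical formula survives for all cross traffic. For rate-latency servers with token-bucket flows, minimal arrival curves give stronger guarantees than negative service curves reveal. Two questions remain open here: an explicit worst-case delay for all pairs $(\alpha,\beta)$, and exact delays in tandems of (min,plus) servers.
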